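# Multitask Bandit Learning Through Witnesses: Sharper Finite-Horizon Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $\epsilon$-multi-player multi-armed bandit problem, $M$ players act in parallel on $K$ arms whose mean rewards differ across players by at most a known $\epsilon$. Wang et al. (2021) showed that the players can share the exploration of arms with a gap above $5\epsilon$. They left open which other arms admit sharing, and whether their additive term of order $MK$ is necessary. We give an algorithm, WitnessAgg$(\epsilon)$, and a lower bound that address both questions at finite horizons. For any fixed $\kappa>0$, the algorithm shares the exploration of every arm whose gaps are at least $(1+\kappa)\epsilon$, and no threshold below $\epsilon$ is possible. Its additive term is smaller by a factor of $K$ and is optimal. More generally, we bound the regret on each arm by an explicit quantity that includes the cost of finding a *witness*, a player whose rewards rule out the arm for others. The same quantity appears in our lower bound. On simple instances, the optimal regret is polynomially smaller in $M$ than the previous upper bound, and polynomially larger than the asymptotic theory predicts.

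## 1 Introduction

Suppose a recommendation service runs one bandit learner for each of many similar users. If one user dislikes an item strongly enough, the service can stop showing it to the others. It must first find that user, however, and everyone else continues to need recommendations during the search.

Wang et al. (2021) modeled such systems by the $\epsilon$-multi-player multi-armed bandit ($\epsilon$-MPMAB) problem. Let $\Delta_i^p$ be the gap of arm $i$ for player $p$, and let $\mathcal I_\epsilon=\{i:\max_p\Delta_i^p>5\epsilon\}$. Their main theorem bounds the collective regret of RobustAgg$(\epsilon)$ by

$$
O\Bigg(\sum_{i\in\mathcal I_\epsilon}\Big(\frac{\ln T}{\Delta_i^{\min}}+M\Delta_i^{\min}\Big)+\sum_{i\notin\mathcal I_\epsilon}\ \sum_{p:\Delta_i^p>0}\frac{\ln T}{\Delta_i^p}\Bigg).\tag{1}
$$

To our knowledge, (1) is still the best explicit finite-horizon guarantee. Their lower bound has no additive term, and it is smaller by a factor of up to $M$ on arms whose largest gap lies between $\epsilon/4$ and $5\epsilon$. They posed both discrepancies as open problems.

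For a fixed instance and $T\to\infty$, Saber et al. (2020) determined the optimal coefficient of $\ln T$ in a closely related model. That limit ignores the cost of discovering which players are informative. We show that this cost can dominate the regret at every horizon polynomial in $M$.

Our contributions are as follows.

- We propose WitnessAgg$(\epsilon)$ and bound its regret on every $\epsilon$-MPMAB instance at every horizon (Theorem 5). The bound for an arm has three parts: searching for a witness, checking the witness, and individual exploration by the players that the witness does not help.
- As a special case, we strengthen (1). The set $\mathcal I_\epsilon$ grows to $\{i:\Delta_i^{\min}\ge(1+\kappa)\epsilon\}$, and the additive term shrinks by a factor of $K$ (Corollary 6). The additive term disappears from the gap-independent bound (Theorem 7).
- We prove a lower bound with the same three parts and the same additive term, on the class of instances used in the lower bound of Wang et al. (Theorem 8). Section 3.3 says precisely how closely the two bounds match.

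## 2 Problem Specification

There are $M$ players and $K\ge2$ arms. Arm $i$ gives player $p$ rewards in $[0,1]$ with unknown mean $\mu_i^p$.

**Definition 1.** The *dissimilarity* of an instance is $\epsilon'=\max_{i,p,q}|\mu_i^p-\mu_i^q|$. The instance is an *$\epsilon$-MPMAB instance* if $\epsilon'\le\epsilon$.

The players know $\epsilon\in(0,1]$ but not $\epsilon'$.

**Interaction protocol.** The horizon $T>\max(M,K)$ is known. In each round, all players simultaneously pull one arm each and receive independent rewards. All actions and rewards become public at the end of the round. An algorithm draws the joint action from a distribution that depends on the past.

**Gaps and performance measure.** Let $\mu_*^p=\max_i\mu_i^p$, $\mu_{\max}=\max_p\mu_*^p$ and $\Delta_i^p=\mu_*^p-\mu_i^p$. We write $\Delta_i^{\min}$, $\Delta_i^{\max}$ and $\bar\Delta_i$ for the minimum, maximum and average of $\Delta_i^p$ over players, and $\bar\mu_i$ for the average of $\mu_i^p$. If player $p$ pulls arm $i$ a total of $n_i^p$ times, the collective regret is $\mathcal R(T)=\sum_{i,p}\Delta_i^pn_i^p$.

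**Miscellaneous notations.** We write $x\lesssim y$ if $x\le cy$ for a universal constant $c$. Let

$$
B=\frac1K\sum_{i,p}\Delta_i^p,\qquad H_i(u)=\sum_{p:\ \Delta_i^p>0,\ \mu_*^p<u}\frac1{\Delta_i^p},\qquad H_i=H_i(\infty).
$$

Here $B$ is the expected regret of one round of uniformly random play. Players who run UCB separately have regret $O(\sum_iH_i\ln T)$ (Auer et al., 2002).

### 2.1 Does it matter how many players are informative?

**Example 2.** Let $K=2$, $\epsilon\le1/40$ and $\mu_1^p=\frac12$ for all $p$. Let $\mu_2^p=\frac12-\frac65\epsilon$ for $k\ge1$ of the players, and $\mu_2^p=\frac12-\frac45\epsilon$ for the others.

The rewards of any one of the $k$ players can show that arm 2 is suboptimal for everyone. The rewards of the other players cannot.

**Claim 3.** On Example 2, WitnessAgg$(\epsilon)$ with $\kappa=1/5$ and $\rho=2$ has

$$
\mathbb E[\mathcal R(T)]\lesssim\frac{\ln T+\ln^2(2M)+(M/k)\ln(2M)}{\epsilon}+M\epsilon .
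$$

Conversely, suppose an algorithm has regret at most $CT^{1-\alpha}$ on all $\epsilon$-MPMAB instances, and $T^{\alpha/2}\ge\max\{e^{12},10C\sqrt M/\epsilon\}$. Then, for some naming of the players and arms in Example 2,

$$
\mathbb E[\mathcal R(T)]\gtrsim\frac{\alpha\ln T+M/k}{\epsilon}+M\epsilon .
$$

Take $k=\sqrt M$, $\epsilon=M^{-1/4}$, and $T$ a sufficiently large power of $M$. The optimal regret is then $\sqrt M/\epsilon$ up to logarithmic factors. Bound (1) gives $M\ln T/\epsilon$. The lower bounds of Wang et al. (2021) and Saber et al. (2020) both give $\ln T/\epsilon$. Appendix A proves the claim.

## 3 $\epsilon$-MPMAB with Known $\epsilon$

We describe the algorithm in Section 3.1, its guarantees in Section 3.2, and the lower bound in Section 3.3. The proofs are in Appendices B–D.

### 3.1 Algorithm: WitnessAgg$(\epsilon)$

For any player $q$, the number $\mu_i^q+\epsilon$ caps the mean of arm $i$ for all players. A player whose optimal mean exceeds the cap need not explore the arm. The value of searching for a lower cap depends on how many players would benefit. That number depends on their optimal means, which they must learn without exploring the arms we hope to rule out.

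We resolve this circularity with a descending price. At each price, the players who have not yet found an arm of that quality try only the arms whose caps reach the price. Before they do, we search for lower caps, with a budget equal to the current estimate of what each arm will cost. This is all done at a confidence level independent of $T$. Only the final caps are checked at high confidence.

**Parameters.** The algorithm takes a resolution $\kappa\in(0,1]$ and an integer growth factor $\rho\ge2$. Set

$$
\gamma=\frac{\kappa\epsilon}{10},\quad \lambda=\ln\frac{2MK}{\kappa},\quad N=\Big\lceil\frac{8\lambda}{\gamma^2}\Big\rceil,\quad J=\Big\lceil\frac{20}\kappa\Big\rceil+3,\quad \bar r=\lceil\log_\rho M\rceil,
$$

$$
L=\ln T+\frac{(\bar r+1)\lambda}{\kappa^3},\qquad \Lambda_0=\frac{\lambda}{\kappa^2},\qquad \Lambda=\frac{\rho\lambda}{\kappa^3}.
$$

The *batch sizes* are $\min(\rho^r,M)$ for $r=0,\dots,\bar r$. Each arm uses them in increasing order, and uses each at most once during the whole run.

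**Surveys.** Survey$(A,\delta,x)$ lasts $t=\lceil16|A|x/(M\delta^2)\rceil$ rounds. In each round, every player pulls an independent uniformly random arm of $A$. The estimate $\hat m_i$ of $\bar\mu_i$ is $|A|/(Mt)$ times the total reward collected from arm $i$ in the survey.

**Probing steps.** A *probe* consists of $N$ consecutive pulls of one arm by one player. Its *value* is their average reward. A *probing step* takes a pool $P'$ of players and a request $s_i\le|P'|$ for each arm. It arranges $P'$ in a fresh uniformly random order and assigns consecutive blocks of $s_i$ players to the arms, wrapping around as needed. Each player probes its assigned arms in turn.

The step lasts $\lceil\sum_is_i/|P'|\rceil\le K$ slots of $N$ rounds. Each arm is probed by a uniformly random $s_i$-subset of $P'$, and each member of $P'$ is idle for at most one slot.

**Free pulls.** In a *free pull* with caps $(c_i)$, player $p$ pulls an arm of $A$ maximizing $\min(\mathrm{UCB}_i^p,c_i)$. If $p$ has made $m$ earlier free pulls of arm $i$, then $\mathrm{UCB}_i^p$ is their average plus $2\sqrt{\ln T/m}$. It is $\infty$ if $m=0$.

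**Estimated costs.** Let $b_i$ be $\epsilon$ plus the smallest probe value of arm $i$ so far, and let $q_i$ be the player who produced that value. Each player has a label $y_p$, which serves as an optimistic estimate of $\mu_*^p$. From the current values of these quantities, define

$$
F_i=\min_{v\in[b_i+4\gamma,\ \infty]}\Big\{\frac{\epsilon^2}{(v-b_i)^2}+\big|\{p:y_p<v+3\gamma\}\big|\Big\}.\tag{2}
$$

In units of $L/\epsilon$, the two terms estimate the cost of checking the cap $v$ and the cost to the players below it. The minimum is attained by lower semicontinuity. Taking $v=\infty$ shows that $F_i\le M$.

> **Algorithm 1: WitnessAgg$(\epsilon)$.** The run stops after round $T$, whatever stage it has reached.
>
> **Stage 1 (elimination).** Set $A=[K]$ and $\delta=1$. Repeat the following phase, stopping after the first phase with $\delta\le\epsilon$.
> 1. Set $\delta\leftarrow\min\{\delta/2,\sqrt{16|A|\ln T/M}\}$ and run Survey$(A,\delta,\ln T)$.
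> 2. Delete from $A$ every arm $i$ with $\hat m_i<\max_{i'\in A}\hat m_{i'}-2\epsilon-3\delta$.
>
> **Stage 2 (descending price).** Run Survey$(A,\gamma,\lambda)$ and let $j\in A$ maximize $\hat m_j$. Set $\pi=\hat m_j+\epsilon+\gamma$ and $P=[M]$. While $P\ne\emptyset$, and at most $J$ times, run the following *level*.
> 1. Set $y_p=\pi$ for all $p\in P$. Run a probing step with pool $P$ and $s_i=1$ for all $i\in A$.
> 2. *(Search.)* Run $\bar r+1$ probing steps with pool $[M]$. In each, arm $i\in A$ requests its next unused batch size $s$ if one remains and $s\Lambda_0\le LF_i$. Otherwise it requests nothing.
> 3. Let $O=\{i\in A:b_i\ge\pi-3\gamma\}$. Every $p\in P$ probes every arm of $O$. A player who obtains a value of at least $\pi-\gamma$ in this step *settles*: it leaves $P$ and stores $O_p=O$.
> 4. Set $\pi\leftarrow\pi-\gamma$.
>
> An idle player in $P$ *waits* by pulling arm $j$. An idle settled player makes free pulls, with cap $\infty$ on $O_p$ and $-\infty$ elsewhere.
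>
> **Stage 3 (checking).** For each $i\in A$, let $v_i$ attain the minimum in (2), and let $x_i=v_i-b_i$. If $v_i<\infty$, player $q_i$ *checks* arm $i$ by pulling it $\lceil48\ln T/x_i^2\rceil$ times. If the average reward plus $\epsilon$ exceeds $b_i+x_i/2$, the check fails and $v_i$ is reset to $\infty$. Each player first performs its checks, one after another, and then makes free pulls with the current caps $(v_i)$.

### 3.2 Regret analysis

**Definition 4.** Player $q$ is a *$(u,d)$-witness* for arm $i$ if $\mu_i^q+\epsilon+d\le u$. We call $d$ the *margin*, and write $k_i(u,d)$ for the number of such players. The pair $(u,d)$ is *$\kappa$-admissible* for arm $i$ if

$$
\Delta_i^{\min}>0,\qquad u\le\mu_{\max},\qquad d>0,\qquad d\ge\kappa\epsilon,\qquad k_i(u,d)\ge1 .
$$

Let $g_i=\mu_{\max}-\epsilon-\min_q\mu_i^q$ be the largest possible margin, and let $w_i=\epsilon+\Delta_i^{\max}$. The *witness complexity* of arm $i$ is

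$$
\Phi_i(L,\Lambda,\kappa)=\min\Bigg\{LH_i,\ \inf_{(u,d)\ \kappa\text{-admissible}}\bigg[\underbrace{LH_i(u)}_{\text{individual}}+\underbrace{\frac{Lw_i}{d^2}}_{\text{check}}+\underbrace{\Lambda\,\frac{M}{k_i(u,d)}\,\frac{g_i}{w_i^2}}_{\text{search}}\bigg]\Bigg\}.
$$

A $(u,d)$-witness rules out arm $i$ for every player with $\mu_*^p\ge u$. About $M/k_i(u,d)$ random players must be tried to find one.

Define

$$
\mathcal S_\kappa=\{i:\Delta_i^{\min}\ge(1+\kappa)\epsilon\},\qquad \chi=\max\Big\{1,\frac1{1+\kappa-\epsilon'/\epsilon}\Big\}.
$$

We always have $\chi\le1/\kappa$, and $\chi\le2$ on $\frac\epsilon2$-MPMAB instances.

**Theorem 5.** On every $\epsilon$-MPMAB instance, WitnessAgg$(\epsilon)$ satisfies

$$
\mathbb E[\mathcal R(T)]\lesssim B+\sum_{i\in[K]}\Gamma_i,\qquad
\Gamma_i=\min\bigg\{LH_i,\ \ \chi\,\Phi_i(L,\Lambda,\kappa),\ \ \frac{L\Delta_i^{\min}}{(\Delta_i^{\min}-\epsilon)^2}\bigg\},
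$$

where the third entry is present only for $i\in\mathcal S_\kappa$. The hidden constant does not depend on $\kappa$ or $\rho$.

Suppose $\rho\ge M^\theta$ for a constant $\theta>0$. Then $\bar r\le\lceil1/\theta\rceil$, and $T>\max(M,K)$ gives $L=O_{\kappa,\theta}(\ln T)$. Keeping the first and third entries of $\Gamma_i$ yields a bound of the same form as (1).

**Corollary 6.** Fix $\kappa,\theta\in(0,1]$ and let $\rho\ge M^\theta$. On every $\epsilon$-MPMAB instance,

$$
\mathbb E[\mathcal R(T)]\le O_{\kappa,\theta}\Bigg(\sum_{i\in\mathcal S_\kappa}\Big(\frac{\ln T}{\Delta_i^{\min}}+\frac MK\Delta_i^{\min}\Big)+\sum_{i\notin\mathcal S_\kappa}\ \sum_{p:\Delta_i^p>0}\frac{\ln T}{\Delta_i^p}\Bigg).
$$

To bound $B$ here, we used $\Delta_i^{\max}\le\Delta_i^{\min}+2\epsilon\le3\Delta_i^{\min}$ on $\mathcal S_\kappa$, and $\Delta_i^p\le1/\Delta_i^p$ for the other positive gaps.

**Comparison with RobustAgg.** Every arm in $\mathcal I_\epsilon$ has $\Delta_i^{\min}>3\epsilon$, so $\mathcal I_\epsilon\subseteq\mathcal S_\kappa$. Hence Corollary 6 never exceeds (1) by more than a constant factor. It saves a factor of $M$ in the logarithmic term of every arm in $\mathcal S_\kappa\setminus\mathcal I_\epsilon$, and a factor of $K$ in the additive term. The middle entry of $\Gamma_i$ gives further savings outside $\mathcal S_\kappa$, as in Example 2.

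**Gap-independent upper bound.** In the next theorem, $\tilde O$ hides logarithmic factors and powers of $1/\kappa$.

**Theorem 7.** Let $l=|\mathcal S_\kappa|$. On every $\epsilon$-MPMAB instance, WitnessAgg$(\epsilon)$ satisfies

$$
\mathbb E[\mathcal R(T)]\le\tilde O\Big(\sqrt{lMT}+M\sqrt{(K-l-1)T}\Big).
$$

The corresponding bound for RobustAgg has $l=|\mathcal I_\epsilon|$ and an extra term $Ml$, which can dominate when $T<KM$.

### 3.3 Lower bounds

An algorithm tailored to one instance already knows who the witnesses are. A lower bound on the cost of searching must therefore hide their identities.

A *rearrangement* of an $\frac\epsilon2$-MPMAB instance is obtained by permuting the means $(\mu_i^p)_p$ among the players, separately for each arm with $g_i>0$, and then renaming the arms. This preserves every $\mu_*^p$ and the witness counts of every arm (Appendix D.1). If the players have a common optimal mean, as in Example 2, it also preserves $B$ and $\sum_i\Phi_i$.

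**Theorem 8.** Suppose an algorithm has expected regret at most $CT^{1-\alpha}$ on every $\epsilon$-MPMAB instance. Let $\mu$ be a Bernoulli $\frac\epsilon2$-MPMAB instance with means in $[\frac{15}{32},\frac{17}{32}]$ and smallest positive gap $\Delta_+$. Assume that

$$
\ell:=\ln\frac{\Delta_+T^\alpha}{8C\sqrt M}\ge12 .
$$

Then $\mathbb E_\mu[\mathcal R(T)]\gtrsim\sum_i\Phi_i(\ell,0,0)$. Moreover, some rearrangement $\mu'$ of $\mu$ satisfies

$$
\mathbb E_{\mu'}[\mathcal R(T)]\gtrsim B+\sum_i\Phi_i(\ell,1,0),
$$

where $B$ and $\Phi_i$ are computed on $\mu$.

Once $T^{\alpha/2}\ge8C\sqrt M/\Delta_+$, we have $\ell\ge\frac\alpha2\ln T$. The following comparisons concern this regime and the instances of Theorem 8, with $\alpha$ treated as a constant.

**The threshold and the additive term.** If the players are identical and arm $i$ has gap $\Delta_i>0$, every admissible margin is at most $\Delta_i-\epsilon$. Hence

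$$
\Phi_i(\ell,0,0)\ge\ell\min\Big\{\frac M{\Delta_i},\frac{\Delta_i}{(\Delta_i-\epsilon)_+^2}\Big\}.
$$

So Corollary 6 fails for any threshold at or below $\epsilon$, and the inverse square in Theorem 5 is necessary. The term $B$ is also necessary. Thus the additive term of (1) can be reduced by a factor of $K$, but it cannot be removed altogether.

**Moderate horizons.** Fix $\kappa$ and let $\rho=2$. Then $L=\ln T+O(\ln^2(MK))$ and $\Lambda=O(\ln(MK))$. Apart from these $T$-independent logarithms, the only difference between the bounds is that Theorem 5 requires margins of at least $\kappa\epsilon$. Whenever this restriction changes $\sum_i\Phi_i(\ell,1,0)$ by only a constant factor, the bounds agree within $O(\ln(MK))$.

**Long horizons.** Let $\kappa=M^{-1/2}$ and $\rho=2$. By Fact 9(d) below, the restriction on margins disappears, and

$$
\mathbb E[\mathcal R(T)]\lesssim B+\sum_i\Phi_i\big(\ln T+M^{5/2}\ln(2MK),\,0,\,0\big).
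$$

When $\ln T\ge M^{5/2}\ln(2MK)$, this matches the lower bound on $\mu$ itself up to a constant factor.

## 4 Related Work and Comparisons

### 4.1 Multitask and structured bandits

The model, bound (1) and the two open problems are due to Wang et al. (2021). Wang, Zhang and Chaudhuri (2022) analyze Thompson sampling in a more general protocol, with threshold $10\epsilon$ and additive term $M^2K$.

Saber et al. (2020) study sequentially arriving users with known pairwise dissimilarity bounds. They identify the asymptotically optimal constant as the value of a linear program, and attain it on nondegenerate Bernoulli instances. Our witness condition is their condition for one user to be informative about another, with a margin added. In particular, the asymptotic threshold $\epsilon$ is implicit in their work. Our additions are the finite-horizon guarantee under parallel play and the upper and lower bounds on the search cost. We do not recover their exact constant. A similar threshold governs transfer from biased offline data (Cheung and Lyu, 2024; Prevost et al., 2026), where the learner neither chooses nor pays for the auxiliary samples.

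Wagenmaker and Foster (2023) show that, in general decision problems, searching for an informative action can delay the asymptotic regime. Theorem 8 quantifies this effect for each instance in our class.

### 4.2 Searching and learning in parallel

Stage 1 is a form of successive elimination (Even-Dar et al., 2006). The term $B$ is the analogue of the delay times the average gap in bandits with delayed feedback. That term was shown necessary by Lancewicki et al. (2021) and attained by Schlisselberg et al. (2025).

Random subsets of growing size are used to find good arms by Katz-Samuels and Jamieson (2020). Their lower bounds, and those of Simchowitz et al. (2017), use permutations and swaps, as does our Lemma 15. Certifying that some mean is below a threshold is studied by Kaufmann et al. (2018).

We also borrow three design ideas. Karnin (2016) guesses at low confidence and then verifies. Kleinberg et al. (2016) coordinate costly inspections by a descending price. Zhang and Bareinboim (2017) clip UCB indices at externally supplied bounds.

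## 5 Conclusion and Future Work

The benefit of sharing an arm depends on which players can rule it out for others, and on how hard those players are to find. We gave finite-horizon upper and lower bounds in these terms. They identify the sharing threshold and the optimal additive cost of parallel play.

Three gaps remain. At moderate horizons, we do not exploit margins much smaller than $\epsilon$. Our $T$-independent terms are tight only up to logarithmic factors. Finally, our lower bound, like that of Wang et al. (2021), covers only instances of dissimilarity at most $\epsilon/2$.

## A Proof of Claim 3

The instance has dissimilarity at most $2\epsilon/5$ and means in $[\frac{15}{32},\frac{17}{32}]$. We have $B\asymp M\epsilon$, $H_1=0$, $H_2\asymp M/\epsilon$, $g_2=\epsilon/5$ and $w_2=11\epsilon/5$.

Every admissible pair for arm 2 has $d\le\epsilon/5$, $k_2(u,d)=k$ and $H_2(u)=0$. The upper bound follows from Theorem 5 with $(u,d)=(\frac12,\frac\epsilon5)$.

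For the lower bound, $\Delta_+\ge4\epsilon/5$ gives $\ell\ge\frac\alpha2\ln T\ge12$. Also, $\Phi_2(\ell,1,0)\gtrsim(\ell+M/k)/\epsilon$. A rearrangement of this instance only renames players and arms, so Theorem 8 gives the claim. ∎

## B Basic Properties of Witnesses

**Fact 9.**

(a) For all $p,q$, we have $|\mu_*^p-\mu_*^q|\le\epsilon'$.

(b) Let $(u,d)$ be $\kappa$-admissible for arm $i$. Every player with $\mu_*^p\ge u$ has $\Delta_i^p\ge d+\epsilon-\epsilon'$, which is at least $\epsilon/\chi$ when $\kappa>0$. Also, $d\le g_i\le\Delta_i^{\max}$.

(c) If $\Delta_i^{\max}>0$, then $\Gamma_i\ge L/\Delta_i^{\max}$.

(d) If $\epsilon'\le\epsilon/2$, then $\Phi_i(L,\Lambda,M^{-1/2})\le2\Phi_i(L+M\Lambda,0,0)$.

*Proof.* Part (a) follows by taking maxima over arms.

For (b), a witness $q$ gives $\mu_i^p\le\mu_i^q+\epsilon'\le u-d-\epsilon+\epsilon'$. The inequality $d\le g_i$ follows from $u\le\mu_{\max}$, and $g_i\le\Delta_i^{\max}$ follows from (a).

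For (c), each of $H_i$, $w_i/d^2$ and $\Delta_i^{\min}/(\Delta_i^{\min}-\epsilon)^2$ is at least $1/\Delta_i^{\max}$ whenever it appears in $\Gamma_i$.

For (d), take a $0$-admissible pair. If $d<\epsilon/\sqrt M$, then (b) gives $H_i\le H_i(u)+2M/\epsilon\le2(H_i(u)+w_i/d^2)$. Otherwise the pair is $M^{-1/2}$-admissible, and its search term is at most $\Lambda M/w_i\le\Lambda Mw_i/d^2$. ∎

## C Proof of the Upper Bounds

### C.1 Proof overview

We use two clean events. The event $\mathcal E$ has failure probability polynomially small in $T$. The event $\mathcal G$ concerns Stage 2, and its failure probability is bounded independently of $T$. On $\mathcal E\cap\mathcal G$, we bound the regret of the surveys, of each arm, and of waiting. On $\mathcal E\setminus\mathcal G$, the checks limit the damage.

Throughout, we replace the regret of a survey round by its conditional expectation given the past, $\frac M{|A|}\sum_{i\in A}\bar\Delta_i$. This leaves $\mathbb E[\mathcal R(T)]$ unchanged.

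Counting step 3 as a probing step with pool $P$, Stage 2 has at most $J(\bar r+3)$ probing steps. We will use

$$
N\lesssim\Lambda_0/\epsilon^2,\qquad J(\bar r+3)N\lesssim L/\epsilon^2.\tag{3}
$$

### C.2 Events $\mathcal E$ and $\mathcal G$

Let $\mathcal E$ be the event that all of the following hold.

1. Every completed Stage 1 survey has $|\hat m_i-\bar\mu_i|\le\delta$ for all its arms.
2. For all $p,i,m$, the average of the first $m$ free pulls of $i$ by $p$, if they occur, is within $2\sqrt{\ln T/m}$ of $\mu_i^p$.
3. The average of every completed check is within $x_i/4$ of $\mu_i^{q_i}$.

Let $\mathcal G$ be the event that the estimates of the Stage 2 survey, if it is completed, and all probe values are within $\gamma$ of their means.

**Lemma 10.** $\Pr(\mathcal E^c)\le6T^{-4}$ and $\Pr(\mathcal G^c)\le1/(KM^2)$.

*Proof.* Condition on the history before a survey. Then $\hat m_i$ has mean $\bar\mu_i$ and is an average of $Mt$ independent variables in $[0,|A|]$, each with second moment at most $|A|$. Since $\delta\le1$, Bernstein's inequality gives

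$$
\Pr(|\hat m_i-\bar\mu_i|>\delta)\le2\exp\Big(-\frac{3Mt\delta^2}{8|A|}\Big)\le2e^{-6x}.
$$

A union bound over arms and phases shows that item 1 fails with probability at most $2T^{-4}$. By Hoeffding's inequality, items 2 and 3 fail with probabilities at most $2MKT\cdot T^{-8}$ and $2KT^{-6}$.

Each probe is inaccurate with probability at most $2e^{-16\lambda}$. There are at most $J(\bar r+3)MK\le72M^2K/\kappa$ probes. Hence

$$
\Pr(\mathcal G^c)\le2Ke^{-6\lambda}+144M^2K\kappa^{-1}e^{-16\lambda}\le\frac1{KM^2}.\qquad∎
$$

Call a free pull by $p$ *optimistic* if some optimal arm of $p$ lies in $A$ and has cap at least $\mu_*^p$. On $\mathcal E$, an optimistic pull of arm $i$ requires both $c_i\ge\mu_*^p$ and $\mathrm{UCB}_i^p\ge\mu_*^p$. If $\Delta_i^p>0$, the second condition fails after more than $16\ln T/(\Delta_i^p)^2$ free pulls of that arm. Therefore

$$
\#\{\text{optimistic free pulls of }i\text{ by }p\}\le1+\frac{16\ln T}{(\Delta_i^p)^2}.\tag{4}
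$$

### C.3 The surveys

**Lemma 11.** On $\mathcal E$, no arm that is optimal for some player is deleted, and every arm that reaches Stage 2 has $\Delta_i^{\max}\le9\epsilon$. The total regret of all surveys is $\lesssim B+\sum_i\Gamma_i$.

*Proof.* Let $A_f$ and $\delta_f$ be the arm set and accuracy used in phase $f$, with $\delta_0=1$.

If arm $i$ is deleted in phase $f$, some arm $i'$ has $\bar\mu_{i'}-\bar\mu_i>2\epsilon+\delta_f$. So $i$ is suboptimal for every player, and

$$
\bar\Delta_i>2\epsilon+\delta_f.\tag{5}
$$

If $i$ survives phase $f$, then $\bar\mu_{i'}-\bar\mu_i\le2\epsilon+5\delta_f$ for all $i'\in A_f$. Thus $\Delta_i^{\max}\le4\epsilon+5\delta_f$. It follows that arms in $A_f$ have gaps at most $9\delta_{f-1}$, and arms that reach Stage 2 have gaps at most $9\epsilon$.

Let $R_f$ be the regret of phase $f$. Call the phase *regular* if $\delta_f=\delta_{f-1}/2$, and *short* otherwise.

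*Regular phases.* The length of a phase before rounding is at least one. Hence $R_f\le32\,\delta_f^{-2}\ln T\sum_{i\in A_f}\bar\Delta_i$. Arm $i$ takes part in a regular phase only if $\delta_f\ge\Delta_i^{\max}/18$. Summing the geometric series, an arm with a positive gap contributes $\lesssim\ln T/\Delta_i^{\max}\le\Gamma_i$.

*Short phases.* A short phase lasts exactly one round. If phase 1 is short, its regret is $B$. Let $f\ge2$ be the first short phase after phase 1. All short phases from $f$ on together cost at most

$$
9M\sum_{f'\ge f}\delta_{f'-1}\le18M\delta_{f-1}.
$$

Since phase $f$ is short,

$$
\sqrt{16|A_f|\ln T/M}<\delta_{f-1}/2\le\tfrac12\sqrt{16|A_{f-1}|\ln T/M}.
$$

So more than three quarters of $A_{f-1}$ was deleted in phase $f-1$. By (5), $R_{f-1}\ge\frac34M\delta_{f-1}$. The short phases from $f$ on therefore cost at most $24R_{f-1}$. Phase $f-1$ is either regular or the first phase, so its regret has already been bounded.

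*The Stage 2 survey.* Its regret is at most

$$
\frac{16\lambda}{\gamma^2}\sum_{i\in A}\bar\Delta_i+\frac M{|A|}\sum_{i\in A}\bar\Delta_i .
$$

The first term is $\lesssim\sum_i\Gamma_i$, by $\Delta_i^{\max}\le9\epsilon$ and Fact 9(c). For the second, let $f$ be the last phase. If $|A|\ge|A_f|/2$, the term is at most $2R_f$. Otherwise (5) gives $R_f\ge M\epsilon$, and the term is at most $9M\epsilon\le9R_f$. ∎

Since gaps in Stage 2 are at most $9\epsilon$, every arm $i$ that reaches it satisfies

$$
\frac L{\epsilon^2}\sum_p\Delta_i^p\le81LH_i.\tag{6}
$$

### C.4 The descending price

**Lemma 12.** On $\mathcal E\cap\mathcal G$, the following hold whenever the quantities involved are defined.

(a) $\mu_i^p\le\mu_i^{q_i}+\epsilon\le b_i+\gamma$ for all $i\in A$ and all $p$.

(b) During a level with price $\pi$, every player has $y_p\ge\pi$ and $y_p\ge\mu_*^p-\gamma$. A settled player also has $y_p\le\mu_*^p+2\gamma$. All players have settled when Stage 2 ends.

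(c) No check fails, and all free pulls are optimistic.

*Proof.* Part (a) follows from the accuracy of the probes.

For (b), suppose $p\in P$ has $\mu_*^p\ge\pi$. By (a), its optimal arm lies in $O$. Its probe of that arm has value at least $\pi-\gamma$, so $p$ settles. Hence a player who remains in $P$ has $\mu_*^p<\pi$.

The first price is at least $\max_{i\in A}\bar\mu_i+\epsilon\ge\mu_{\max}$. By induction, $y_p\ge\mu_*^p-\gamma$ at every level. We have $y_p\ge\pi$ because prices decrease. A player who settles at price $\pi$ has $\mu_*^p\ge\pi-2\gamma$.

The $J$-th price is at most $\hat m_j-\epsilon-\gamma\le\bar\mu_j-\epsilon\le\min_p\mu_*^p$. So every player settles by that level.

For (c), consider an optimal arm $i$ of a player $p$ who settles at price $\pi$. At all times, $b_i\ge\mu_*^p-\gamma\ge\pi-3\gamma$, so $i\in O_p$. In Stage 3, (a) gives $v_i\ge b_i+4\gamma>\mu_i^p$ for all $i\in A$ and all $p$. Finally, the average of a check plus $\epsilon$ is at most $b_i+\gamma+x_i/4\le b_i+x_i/2$. ∎

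Let $F_i^+$ be the largest value of $F_i$ at the end of step 2 of any level. Let $s_i^+$ be the largest search batch requested by arm $i$. Each is zero if there is none.

**Lemma 13.** On $\mathcal E\cap\mathcal G$, at most $2F_i^+$ players make a free pull of arm $i\in A$. The probes and the check of this arm have total regret $\lesssim(L+LF_i^++\Lambda_0s_i^+)/\epsilon$.

*Proof.* Consider the first level at which $i\in O$. At the start of its step 3, every $v\ge b_i+4\gamma$ exceeds $\pi$. So all members of $P$ are counted in (2), and $|P|\le F_i^+$. Since $P$ only shrinks, no other player ever probes $i$ in step 3 or pulls it freely in Stage 2.

During a level, $b_i$ can only decrease and the labels are fixed, so $F_i$ can only decrease. In particular, the final $F_i$ is at most $F_i^+$. A free pull of $i$ by $p$ in Stage 3 requires $v_i\ge\mu_*^p\ge y_p-2\gamma$. Such a player is counted in the final $F_i$. This proves the first statement.

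Step 1 uses at most $J$ probes of arm $i$ over all levels. Step 2 uses at most $3s_i^+$, because batch sizes grow geometrically. Step 3 uses at most $JF_i^+$. The check uses at most $1+48F_i^+\ln T/\epsilon^2$ pulls, because $\epsilon^2/x_i^2\le F_i^+$. Each pull costs at most $9\epsilon$, so (3) gives the second statement. ∎

### C.5 Proof of Theorem 5

We must show that $\mathbb E[\mathcal R(T)]\lesssim B+\sum_i\Gamma_i$. The event $\mathcal E^c$ contributes at most $6T^{-4}MT\max_i\Delta_i^{\max}$, which is $\lesssim\sum_i\Gamma_i$ by Fact 9(c). Lemma 11 covers the surveys.

Let $X_i$ be the regret of the probes, check and free pulls of arm $i$, multiplied by the indicator of $\mathcal E\cap\mathcal G$. We bound $\mathbb E[X_i]$ by each entry of $\Gamma_i$ in turn. We may assume $\Delta_i^{\max}\le9\epsilon$, since otherwise $X_i=0$.

**The individual bound.** A player probes arm $i$ at most once in each probing step. By (3) and (6), the probes cost $\lesssim LH_i$. By (4), so do the free pulls.

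Suppose $v_i<\infty$, and let $m$ be the number of players not counted in (2) at $v=v_i$. Comparing with $v=\infty$ gives $0<\epsilon^2/x_i^2\le m$. Each of these players has $\mu_*^p\ge y_p-2\gamma>v_i>\mu_i^p$, so its gap lies in $(0,9\epsilon]$. The check therefore costs $\lesssim Lm/\epsilon\lesssim LH_i$. Thus $X_i\lesssim LH_i$.

**The bound for $i\in\mathcal S_\kappa$.** Let $d=\Delta_i^{\min}-\epsilon\in[10\gamma,8\epsilon]$. In step 1 of each level, some $q\in P$ probes arm $i$. By Lemma 12(b), $\mu_i^q\le\pi+\gamma-\epsilon-d$. So $b_i\le\pi-d+2\gamma$ for the rest of the level.

Take $v=\pi-3\gamma$ in (2). No player is counted, and $v-b_i\ge d-5\gamma\ge d/2\ge4\gamma$. Hence $F_i\le4\epsilon^2/d^2$ throughout step 2. This gives $F_i^+\le4\epsilon^2/d^2$ and $\Lambda_0s_i^+\le4L\epsilon^2/d^2$.

All gaps of this arm exceed $\epsilon$. Lemma 13 and (4) now give

$$
X_i\lesssim\frac L\epsilon+\frac{L\epsilon}{d^2}\lesssim\frac{L\Delta_i^{\min}}{d^2}.
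$$

**The witness bound.** Fix a $\kappa$-admissible pair $(u,d)$, and let

$$
k=k_i(u,d),\qquad F^\circ=\frac{4\epsilon^2}{d^2}+|\{p:\mu_*^p<u\}| .
$$

Once a witness has probed arm $i$, we have $b_i\le u-d+\gamma$. Take $v=u-4\gamma$ in (2). Then $v-b_i\ge d/2\ge4\gamma$, and every counted player has $\mu_*^p\le y_p+\gamma<u$. So $F_i\le F^\circ$ from then on.

Let $Z$ be the size of the first search batch of arm $i$ that contains a witness. If there is none, let $Z$ be the first unused batch size. This is well defined because a batch of size $M$ contains a witness.

At the end of any step 2, either the arm has used all its sizes, or its next size $s$ satisfies $LF_i<s\Lambda_0$. Indeed, step 2 offers $\bar r+1$ opportunities, and an arm that is refused once stays refused during that level. If no batch has yet contained a witness, the second alternative holds with $s\le Z$. Every batch after the first successful one has size at most $LF^\circ/\Lambda_0$. Therefore

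$$
\max\{LF_i^+,\ \Lambda_0s_i^+\}\le LF^\circ+\Lambda_0Z.\tag{7}
$$

Given the past, a batch of size $s$ misses all witnesses with probability at most $e^{-sk/M}$. Thus, without conditioning on any clean event,

$$
\mathbb E[Z]\le1+\sum_{r\ge0}\rho^{r+1}e^{-\rho^rk/M}\le1+2\rho\int_0^\infty e^{-tk/M}\,dt\le\frac{3\rho M}k .
$$

The second inequality compares the $r$-th term with the integral over $[\rho^r/2,\rho^r]$. These intervals have disjoint interiors.

By (4), the free pulls of players with $\mu_*^p<u$ cost $\lesssim LH_i(u)$. By Fact 9(b), any other player who pulls arm $i$ freely costs $\lesssim\chi L/\epsilon$. Lemma 13 and (7) give

$$
\mathbb E[X_i]\lesssim LH_i(u)+\frac\chi\epsilon\Big(L+LF^\circ+\frac{\rho\Lambda_0M}k\Big).
$$

All gaps of arm $i$ lie in $(0,9\epsilon]$, and $d\le9\epsilon$. So $(1+F^\circ)/\epsilon\lesssim H_i(u)+w_i/d^2$. Also, $g_i\ge\kappa\epsilon$ and $w_i\le10\epsilon$, so $\rho\Lambda_0/\epsilon\le100\Lambda g_i/w_i^2$. Taking the infimum over pairs, and using the individual bound, gives $\mathbb E[X_i]\lesssim\chi\Phi_i(L,\Lambda,\kappa)$.

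**Waiting.** Every pool contains $P$, so each player waits for at most one slot per probing step. By (3), waiting costs $\lesssim LM\bar\Delta_j/\epsilon^2$. We bound this on $\mathcal E\cap\mathcal G$ in two cases.

*Case 1: $\bar\Delta_j\ge4\gamma$.* Let $i\in A$ be optimal for player 1. The choice of $j$ gives $\bar\Delta_i\ge\bar\Delta_j-2\gamma\ge\bar\Delta_j/2$. Since $\Delta_i^{\min}=0$, we have $\Gamma_i=LH_i$. By (6), waiting costs $\lesssim\Gamma_i$.

*Case 2: $\bar\Delta_j<4\gamma$.* Then $j\notin\mathcal S_\kappa$, and at least half of the players have $\Delta_j^p<8\gamma<\kappa\epsilon$. For any $\kappa$-admissible pair, these players have positive gaps, and they have $\mu_*^p<u$ by Fact 9(b). Hence $H_j(u)\ge M/(2\epsilon)$, and $\Gamma_j\ge\min\{LH_j,LM/(2\epsilon)\}$. By (6) and $\bar\Delta_j<\epsilon$, waiting costs $\lesssim\Gamma_j$.

**The event $\mathcal E\setminus\mathcal G$.** By (3), the levels last $\lesssim KL/\epsilon^2$ rounds. Since $\epsilon^2/x_i^2\le F_i\le M$, all checks finish within $\lesssim KML/\epsilon^2$ further rounds. Each of these rounds costs at most $9M\epsilon$.

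On $\mathcal E$, a check that does not fail implies $\mu_i^{q_i}+\epsilon\le b_i+3x_i/4<v_i$. So all free pulls after the last check are optimistic. By (4), the regret after the surveys is

$$
\lesssim\frac{KM^2L}\epsilon+\sum_{i\in A}LH_i.\tag{8}
$$

If no arm of $A$ has a positive gap, this regret is actually zero. Otherwise $L/\epsilon\le9\sum_i\Gamma_i$ by Fact 9(c).

Moreover, $LH_i\lesssim M\Gamma_i$ for each $i\in A$. For $i\in\mathcal S_\kappa$, this follows from $H_i\le M/\epsilon$ and Fact 9(c). For the witness entry, it follows from $H_i\le H_i(u)+\chi M/\epsilon$ and $w_i/d^2\ge1/(9\epsilon)$.

Thus (8) is $\lesssim KM^2\sum_i\Gamma_i$. Multiplying by $\Pr(\mathcal G^c)\le1/(KM^2)$ completes the proof. ∎

### C.6 Proof of Theorem 7

Since $l+M(K-l-1)\ge K-1$, any term of order $\tilde O(\sqrt{KMT})$ is within the claimed bound. The event $\mathcal E^c$ contributes $O(1)$, so we work on $\mathcal E$.

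The short phases cost at most $18M\le18\sqrt{MT}$. In the regular phases, arms with $\Delta_i^{\max}\le x$ cost at most $MTx$ together, and each other arm costs $\lesssim\ln T/x$. Taking $x=\sqrt{K/(MT)}$ bounds Stage 1.

If Stage 2 begins, the last phase was completed, so $MT\ge|A|/\epsilon^2$. Hence $|A|/\epsilon\le\sqrt{KMT}$. This covers the Stage 2 survey, which costs $\tilde O(|A|/\epsilon)+M$. On $\mathcal G$, it also covers the terms $X_i=\tilde O(1/\epsilon)$ for $i\in A\cap\mathcal S_\kappa$.

It remains to bound waiting and the arms outside $\mathcal S_\kappa$ on $\mathcal G$. If $K-l=1$, the only such arm is optimal for all players. It is also the arm $j$, because every other arm has $\bar\Delta_i>2\gamma$. So the remaining regret is zero.

If $K-l\ge2$, waiting costs $\lesssim M\epsilon\min(T,L/\epsilon^2)\le M\sqrt{TL}$. By (3), (4) and $x_i\ge4\gamma$, player $p$ spends $\tilde O((\Delta_i^p)^{-2})$ pulls on probes, checks and free pulls of a suboptimal arm $i$. Splitting the gaps at $\sqrt{(K-l)/T}$ gives regret $\tilde O(\sqrt{(K-l)T})$ per player, and $K-l\le2(K-l-1)$.

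On $\mathcal E\setminus\mathcal G$, the argument for (8) and the same splitting give regret $\tilde O(KM^2/\epsilon+M\sqrt{KT})$ after the surveys. Multiplying by $1/(KM^2)$ gives $\tilde O(\sqrt{MT})$. ∎

## D Proof of the Lower Bound

We prove Theorem 8 arm by arm. We regard the pulls of a round as revealed one at a time, in the order of the players. This allows a history to be stopped in the middle of a round. The standard tools that we use are collected in Appendix D.5.

### D.1 Rearrangements and alternative instances

If $g_i>0$, then for all players $p,q$,

$$
\mu_*^p-\mu_i^q\ge\Big(\mu_{\max}-\frac\epsilon2\Big)-\Big(\min_{q'}\mu_i^{q'}+\frac\epsilon2\Big)=g_i>0.\tag{9}
$$

So permuting the means of such arms changes no player's optimal arms or optimal mean.

Let $\sigma$ consist of an independent uniform permutation for each such arm, and let $\mu_\sigma$ be the resulting instance. Let $R_i$ be the expected regret from arm $i$ under $\mu$. Let $\bar R_i$ be the same quantity under $\mu_\sigma$, averaged over $\sigma$.

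Set $h=\Delta_+/(4\sqrt M)$, so that $e^{-\ell}=2CT^{-\alpha}/h$. Fix an arm $i$, and let $a_1\le\dots\le a_M$ be its sorted means.

For a player $p$ for whom $i$ is suboptimal, define the *$p$-alternative* of $\mu$ or $\mu_\sigma$ as follows. Raise $p$'s mean on arm $i$ to $\mu_*^p+h$. Raise every other mean of arm $i$ that is below $\mu_*^p+h-\epsilon$ to that value.

The new means of arm $i$ lie between $\max(a_1,\mu_*^p+h-\epsilon)$ and $\max(a_M,\mu_*^p+h)$. So the alternative is an $\epsilon$-MPMAB instance, and its means lie in $[\frac14,\frac34]$.

Player $p$ loses at least $h$ whenever it pulls arm $i$ in the original instance, and whenever it pulls another arm in the alternative. Markov's inequality gives

$$
\Pr_{\rm original}(n_i^p>T/2)\le e^{-\ell},\qquad\Pr_{\rm alternative}(n_i^p\le T/2)\le e^{-\ell}.\tag{10}
$$

### D.2 Players without a witness

Let $U=\{p:\Delta_i^p>0,\ \mu_*^p\le a_1+\epsilon\}$.

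**Lemma 14.** $R_i\gtrsim\ell\sum_{p\in U}1/\Delta_i^p$.

*Proof.* Let $p\in U$. Then $\Delta_i^p\le\epsilon$, so $h\le\epsilon/(4\sqrt M)$. The $p$-alternative of $\mu$ raises $p$'s mean by at most $2\Delta_i^p$, and any other mean by at most $h$.

By Fact 9(a), any other player whose mean is raised has gap at least $\epsilon/2-h\ge\epsilon/4$. These players therefore make at most $4R_i/\epsilon$ pulls of arm $i$ in expectation. By (10) and Lemma 17(a,b),

$$
12(\Delta_i^p)^2\,\mathbb E_\mu[n_i^p]+\frac{12h^2R_i}\epsilon\ge\frac\ell4.\tag{11}
$$

If $\Delta_i^p\le\epsilon/4$, then $\mu_*^p+h-\epsilon\le\mu_i^p-\epsilon/2\le a_1$. No other mean is raised, so (11) holds without its second term. Each such player contributes at least $\ell/(48\Delta_i^p)$ to $R_i$.

Now consider the remaining players of $U$, whose gaps exceed $\epsilon/4$. If the second term of (11) is at least $\ell/8$, then $R_i\ge\ell M/(6\epsilon)$, which covers all of them. Otherwise each contributes at least $\ell/(96\Delta_i^p)$. ∎

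If $g_i\le0$, then $U$ contains every player with a positive gap. In that case $R_i\gtrsim\ell H_i\ge\Phi_i(\ell,1,0)$.

### D.3 The cost of finding and checking a witness

Now assume $g_i>0$. Let

$$
W=\mu_{\max}-a_1=g_i+\epsilon,\qquad Q=\{p:\mu_*^p>a_1+\epsilon\}.
$$

In every $\mu_\sigma$, including $\mu$, the gaps of arm $i$ lie in $[g_i,W]$ by (9). Hence $W\le w_i\le2W$ and $h\le W/(4\sqrt M)$. Also, $W\le1/16$.

We need two more bounds, both valid in every $\mu_\sigma$.

- A player in $Q$ has gap at least $\max(\epsilon/2,\,W-\epsilon)\ge W/3$ on arm $i$.
- A player other than $p$ whose mean is raised in the $p$-alternative has gap at least $\max(\epsilon/2-h,\,W-\epsilon)\ge(W-2h)/3\ge W/6$.

Let $\tau=\lfloor1/(6W^2)\rfloor$, so that $\tau\ge1/(7W^2)$. Let $Y_s$ be the number of pulls of arm $i$ by the player who receives $a_s$. In this subsection, probabilities and expectations include the randomness of $\sigma$.

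The next lemma says that no algorithm can direct its early pulls toward particular means.

**Lemma 15.** For every $s\in[M]$, we have $z_s:=\mathbb E[\min(Y_s,\tau)]\le7\bar R_i/(g_iM)$.

*Proof.* Fix $r\ne s$ and a value of $\sigma$. Let $p$ and $q$ receive $a_s$ and $a_r$, and let $\sigma'$ exchange their means on arm $i$. Stop the history as soon as either player has pulled arm $i$ a total of $\tau$ times. Let $X\in[0,\tau]$ be $p$'s number of pulls of arm $i$ in the stopped history. Then

$$
X\le\min(n_i^p,\tau)\le X+\min(n_i^q,\tau).
$$

By Lemma 17(a), the divergence between the stopped histories under $\sigma$ and $\sigma'$ is at most $3W^2\,\mathbb E_\sigma[\min(Y_s,\tau)+\min(Y_r,\tau)]$. Apply Lemma 17(c) to $X/\tau$, and use $3W^2\tau\le\frac12$:

$$
\mathbb E_\sigma[X]\le2\,\mathbb E_{\sigma'}[X]+\tfrac12\,\mathbb E_\sigma[\min(Y_s,\tau)+\min(Y_r,\tau)].
$$

Under $\sigma'$, player $p$ receives $a_r$, so $X\le\min(Y_r,\tau)$. The map $\sigma\mapsto\sigma'$ preserves the uniform distribution. Averaging over $\sigma$ gives

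$$
z_s\le z_r+2z_r+\tfrac12(z_s+z_r),
$$

that is, $z_s\le7z_r$. This also holds for $r=s$. Finally, average over $r$ and use $\sum_rz_r\le\sum_r\mathbb E[Y_r]\le\bar R_i/g_i$. ∎

**Lemma 16.** If $g_i>0$, then $\Phi_i(\ell,1,0)\lesssim R_i+\bar R_i$ and $\Phi_i(\ell,0,0)\lesssim R_i$.

*Proof.* Let

$$
k=\min\Big\{M,\ 1+\Big\lfloor\frac{\tau g_iM}{56\bar R_i}\Big\rfloor\Big\},
$$

with $k=M$ if $\bar R_i=0$. Then

$$
\frac Mk\le1+\frac{392W^2\bar R_i}{g_i}.\tag{12}
$$

Stop the history when the players who receive $a_1,\dots,a_{k-1}$ have together pulled arm $i$ a total of $\tau$ times. If this happens, then $\sum_{s<k}\min(Y_s,\tau)\ge\tau$. By Lemma 15 and Markov's inequality, it happens with probability at most $1/8$.

Fix $p\in Q$. Consider the event that the history is never stopped and $n_i^p\le T/2$. This event is determined by the stopped history. By (10), it has probability at least $1/2$ under $\mu_\sigma$, and at most $e^{-\ell}$ under the $p$-alternative of $\mu_\sigma$.

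We now bound the divergence between the two joint laws of $\sigma$ and the stopped history. Let $\xi_p=(\mu_*^p-\epsilon-a_k)_+$. Every mean is raised by at most $2W$. By Lemma 17(a), there are three contributions.

- The players who receive $a_1,\dots,a_{k-1}$ contribute at most $12W^2\tau\le2$.
- Player $p$ contributes at most $12W^2\,\mathbb E[n_i^p]$.
- Every other raised mean moves by at most $\xi_p+h$. The players concerned make at most $6\bar R_i/W$ pulls of arm $i$ in expectation.

Lemma 17(b) therefore gives

$$
12W^2\,\mathbb E[n_i^p]+\frac{18(\xi_p+h)^2\bar R_i}W\ge\frac\ell4\qquad\text{for all }p\in Q.\tag{13}
$$

Since $Q\ne\emptyset$, this forces $\bar R_i>0$. Define

$$
d=\sqrt{\frac{\ell W}{576\bar R_i}},\qquad u=a_k+\epsilon+d .
$$

*Case 1: $d<h$.* Then $\bar R_i>\ell M/(36W)\gtrsim\ell\sum_{p\in Q}1/\Delta_i^p$. With Lemma 14, this gives $\ell H_i\lesssim R_i+\bar R_i$.

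*Case 2: $d\ge h$.* Every $p\in Q$ with $\mu_*^p<u$ has $\xi_p+h\le2d$. The second term of (13) is then at most $\ell/8$, so $\mathbb E[n_i^p]\ge\ell/(96W^2)$. This player contributes at least $\ell/(288W)\gtrsim\ell/\Delta_i^p$ to $\bar R_i$. With Lemma 14,

$$
\ell H_i(u)\lesssim R_i+\bar R_i .
$$

If $u>\mu_{\max}$, then $H_i(u)=H_i$ and we are done. Otherwise $(u,d)$ is $0$-admissible, with $k_i(u,d)\ge k$ and $d\le W$. The checking term satisfies $\ell w_i/d^2\le1152\bar R_i$. By (12), the search term satisfies

$$
\frac M{k_i(u,d)}\,\frac{g_i}{w_i^2}\le\frac1W+392\bar R_i\lesssim\bar R_i,
$$

because $\bar R_i=\ell W/(576d^2)\ge\ell/(576W)$. This proves the first statement.

For the second statement, repeat the argument on $\mu$ itself with $k=1$. No stopping is needed, so Lemma 15 is not used, and (13) holds with $R_i$ in place of $\bar R_i$. The two cases then bound the individual and checking terms as before. ∎

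### D.4 Proof of Theorem 8

Summing Lemmas 14 and 16 over arms gives $\mathbb E_\mu[\mathcal R(T)]\gtrsim\sum_i\Phi_i(\ell,0,0)$.

Let $R^*$ be the largest expected regret over all rearrangements of $\mu$. The same lemmas give

$$
2R^*\ge\sum_i(R_i+\bar R_i)\gtrsim\sum_i\Phi_i(\ell,1,0).
$$

Finally, rename the arms of $\mu$ uniformly at random. The actions in the first round are independent of the renaming, so that round has expected regret exactly $B$. Hence $R^*\ge B$. Adding the two bounds on $R^*$ proves the theorem. ∎

### D.5 Auxiliary lemmas

**Lemma 17.**

(a) Run one algorithm on two Bernoulli instances $\mu,\nu$ with means in $[\frac14,\frac34]$, and stop the history at a stopping time. Let $\mathbb P,\mathbb Q$ be the laws of the stopped history, and let $\tilde n_i^p$ count the pulls in it. Then

$$
\mathrm{KL}(\mathbb P,\mathbb Q)\le3\sum_{i,p}(\mu_i^p-\nu_i^p)^2\,\mathbb E_{\mathbb P}[\tilde n_i^p].
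$$

(b) For any laws $\mathbb P,\mathbb Q$, if an event has $\mathbb P$-probability at least $1/2$ and $\mathbb Q$-probability at most $e^{-\ell}$, where $\ell\ge12$, then $\mathrm{KL}(\mathbb P,\mathbb Q)\ge\ell/4+2$.

(c) For any laws $\mathbb P,\mathbb Q$ and any $f$ with values in $[0,1]$, we have $\mathbb E_{\mathbb P}[f]\le2\,\mathbb E_{\mathbb Q}[f]+\mathrm{KL}(\mathbb P,\mathbb Q)$.

*Proof.* Part (a) is the chain rule for relative entropy (see Lattimore and Szepesvári, 2020, Chapter 15), combined with $\mathrm{KL}(\mathrm{Ber}(a),\mathrm{Ber}(b))\le3(a-b)^2$ for $a,b\in[\frac14,\frac34]$.

For (b), data processing gives $\mathrm{KL}(\mathbb P,\mathbb Q)\ge\ell/2-\ln2\ge\ell/4+2$.

For (c), the Donsker–Varadhan inequality gives $\mathbb E_{\mathbb P}[f]\le\mathrm{KL}(\mathbb P,\mathbb Q)+\ln\mathbb E_{\mathbb Q}[e^f]$, and $e^f\le1+2f$. ∎

## References

- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
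- W. C. Cheung and L. Lyu. Leveraging (biased) information: Multi-armed bandits with offline data. *ICML*, 2024.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
- J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. *AISTATS*, 2020.
- E. Kaufmann, W. Koolen and A. Garivier. Sequential test for the lowest mean: From Thompson to Murphy sampling. *NeurIPS*, 2018.
- R. Kleinberg, B. Waggoner and E. G. Weyl. Descending price optimally coordinates search. *EC*, 2016.
- T. Lancewicki, S. Segal, T. Koren and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
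- A. Prevost, T. Mathieu, W. Radji and O.-A. Maillard. Transfer learning in bandits from unknown adaptive policies: Problem-dependent lower and upper bounds. arXiv:2610.21582, 2026.
- H. Saber, P. Ménard and O.-A. Maillard. Optimal strategies for graph-structured bandits. arXiv:2007.03224, 2020.
- O. Schlisselberg, T. Lancewicki, P. Auer and Y. Mansour. Improved best-of-both-worlds regret for bandits with delayed feedback. arXiv:2505.24193, 2025.
- M. Simchowitz, K. Jamieson and B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.
- A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. *COLT*, 2023.
- Z. Wang, C. Zhang and K. Chaudhuri. Thompson sampling for robust transfer in multi-task bandits. *ICML*, 2022.
- Z. Wang, C. Zhang, M. K. Singh, L. D. Riek and K. Chaudhuri. Multitask bandit learning through heterogeneous feedback aggregation. *AISTATS*, 2021. arXiv:2010.15390.
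- J. Zhang and E. Bareinboim. Transfer learning in multi-armed bandits: A causal approach. *IJCAI*, 2017.
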